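\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\orn}{\mathsf{OR}}
\newcommand{\maxn}{\mathsf{MAX}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}

\title{Noisy Computing of OR and MAX Beyond the Leading Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the number of queries needed to compute the $\orn$ of $K$ bits and the $\maxn$ of $K$ elements when each answer is wrong with probability $p$ and the output may be wrong with probability $\delta$. \citet{zhu23} found the expected query complexity up to constant factors, and later work found its leading constant for fixed $p$ and vanishing $\delta$. We give much finer bounds, valid for all $p\in(0,1/2)$ and $\delta\le0.49$. For $\orn$, we give an explicit formula that is exact up to an additive term exponentially small in $K$. For $\maxn$, we find the exact coefficient of $K$, which differs from that of $\orn$. We then show that for fixed $p$ the next term has order $\log^2K$, and we find its coefficient, uniformly in $\delta$. We also determine the leading term of the fixed-length complexity of both functions, uniformly in $p$ and $\delta$.
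\end{abstract}

\section{Introduction}

In the model of \citet{feige94}, an algorithm reads bits or compares elements, and each answer is independently flipped with a known probability $p$. The goal is to compute a function of the input with error probability at most $\delta$. Write $D=D_{\mathsf{KL}}(p\|1-p)$, and let $H$ be the binary entropy in bits. \citet{zhu23} proved that the optimal expected number of queries for both $\orn$ and $\maxn$ is
\begin{equation}\label{eq:old}
\Theta\Big(\frac{K}{1-H(p)}+\frac{K\log(1/\delta)}{D}\Big).
\end{equation}
For fixed $p$ and $\delta\to0$, \citet{zhu24} sharpened this to $(1+o(1))K\log(1/\delta)/D$. Three questions remain.
\begin{itemize}
\item What is the cost per element when $\delta$ is fixed, or when $p$ and $\delta$ vanish together?
\item How large is the next term?
\item What changes when the number of queries is fixed in advance?
\end{itemize}

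Our answers involve a single function. Put $r=p/(1-p)$. Let $\phi:(0,\infty)\to\mathbb R$ satisfy $\phi(r^j)=j$ for every integer $j$ and be affine in between:
\begin{equation}\label{eq:phi}
\phi(z)=\ell_j(z):=j+\frac{1-zr^{-j}}{1-r}\qquad\text{for } r^{j+1}<z\le r^j .
\end{equation}
Table~\ref{tab:summary} lists the results. As an example, take $p=0.1$ and $\delta=1/3$. The expression $K\log(1/\delta)/D$ equals $5K/8$. The true expected complexity is $15K/32-5/48+o(1)$ for $\orn$, and $15K/16+(0.213\ldots+o(1))\log^2K$ for $\maxn$.

\begin{table}[!htbp]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|c|c|}
\hline
\textbf{Problem}&\textbf{Variable Length, Adaptive Sampling}\\ \hline
$\orn$&$\frac{K(1-\delta)\phi(\delta/(1-\delta))+\delta\phi(1/\delta)}{1-2p}+\cO\big(\frac{e^{-cK}}{(1-2p)^2}\big)$ (Thm~\ref{thm:or})\\
$\maxn$&$\frac{(K-1)\phi(\delta)}{1-2p}+\min\{1,\phi(\delta)\}\frac{\log^2K}{2D}+\cO_p(\log K\log\log K)$ (Thm~\ref{thm:max})\\ \hline
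\textbf{Problem}&\textbf{Fixed Length, Adaptive Sampling} (Thm~\ref{thm:fixed})\\ \hline
$\orn$&$(1+\cO(K^{-1/3}))\frac{K\phi(\delta/(1-\delta))}{1-2p}$\\
$\maxn$&$(1+\cO(K^{-1/3}))\frac{K\phi(\delta)}{1-2p}$\\ \hline
\end{tabular}
\caption{Optimal query complexity for $\delta\le0.49$. No hidden constant depends on $\delta$.}
\label{tab:summary}
\end{table}

The linear terms come from a simple observation. Likelihood ratios in this model are integer powers of $r$, so the logarithm in the usual divergence bound can be replaced by the larger function $\phi$. The main technical result is the lower bound on the $\log^2K$ term. It shows that every nearly optimal algorithm for $\maxn$ must single out a sequence of increasingly large elements, and must later pay to rule each of them out.

\subsection{Related Work}

\paragraph{$\orn$ and threshold functions}
The closest work is \citet{zhu24}, which leaves open the leading constant when $p\to0$ and $\log(1/\delta)/\log(1/p)$ is constant. Remark~\ref{rmk:max} resolves this. The first-order result for fixed $p$ and vanishing $\delta$ was extended to threshold functions by \citet{wang25} and \citet{gu25}. The former also give a fixed-length algorithm for $K^{-1+\Omega(1)}\le\delta=o(1)$. Our algorithm builds on the sequential test of \citet{wald47}, as used by \citet{gu23}, and on the asymmetric thresholds of \citet{gu25}.

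\paragraph{Max selection}
The algorithms of \citet{feige94} and \citet{zhu23} are knockout tournaments, while \citet{zhu24} compare the elements with the maximum of a subsample. Scanning the input with a running champion appears in \citet{falahatgar17} and \citet{assadi20}. We use such a scan with new thresholds and a confirmation rule. Our lower bound starts from the alternatives used in \citet{zhu23}, where one element is moved to the top.

\paragraph{Searching and sorting}
Sharp constants for $\mathsf{SEARCH}$ and $\mathsf{SORT}$ at fixed $p$ are due to \citet{gu23}, and we do not treat these two functions. The idea of saving queries by giving up at random, which we use, appears for searching in \citet{benor08}.

\subsection{Problem Definition and Preliminaries}

For $\orn$, the input lies in $\{0,1\}^K$ and a query reads one bit. For $\maxn$, the input consists of $K$ distinct real numbers, a query compares two of them, and the goal is to name the largest. Algorithms may be adaptive and randomized, and must err with probability at most $\delta$ on every input. Let $T$ be the number of queries made. The variable-length complexity $Q_f$ is the infimum over algorithms of the largest value of $\E[T]$ over inputs. The fixed-length complexity $N_f$ is the least $N$ for which some algorithm always has $T\le N$. The \emph{transcript} consists of the internal randomness, the queries, the answers and the output.

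Throughout, $0<p<1/2$ and $0<\delta\le0.49$, and logarithms are natural. We write
\[
\mu=1-2p,\qquad\Lambda=\log(1/r),\qquad\text{so that}\quad D=\mu\Lambda,\quad\mu\le1-r\le2\mu\le\Lambda,\quad\mu^2\asymp1-H(p).
\]
We also write $\ell_j(z)=c_j-\lambda_jz$, where $c_j=j+1/(1-r)$ and $\lambda_j=r^{-j}/(1-r)$. Constants are absolute unless stated otherwise, and those in $\cO_p$ depend only on $p$.

For $z\in(r^{j+1},r^j]$ with $j\ge0$, a \emph{$z$-level} is a random variable $\kappa\in\{j,j+1\}$ with $\E[r^\kappa]=z$. Its mean is $\phi(z)$. Elementary facts about $\phi$, random walks and likelihood ratios are collected in Lemmas~\ref{lem:phi}--\ref{lem:lr} of Appendix~\ref{app:lemmas}, and we use them freely.

\section{Computing the $\orn$ function}

\begin{theorem}\label{thm:or}
Let $\Phi=K(1-\delta)\,\phi\big(\frac{\delta}{1-\delta}\big)+\delta\,\phi\big(\frac1\delta\big)$. There are absolute constants $c,C>0$ such that for all $K\ge1$,
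\[
\frac{\Phi}{1-2p}\le Q_{\orn}\le\frac{\Phi}{1-2p}+\frac{Ce^{-cK}}{(1-2p)^2}.
\]
\end{theorem}

The upper bound is attained by Algorithm~\ref{alg:or}. In this section, $s_j$ is the number of zeros minus the number of ones observed on bit $j$, and $\epsilon^*=\delta/(1-\delta)<0.97$.

\begin{algorithm}[!htbp]
\caption{Scan for $\orn$}\label{alg:or}
\begin{algorithmic}[1]
\State \textbf{Input}: Parameters $\alpha,\epsilon\in(0,1)$ and an integer $M\ge1$.
\State Order the bits at random. Independently draw an $\alpha$-level $A$ and $\epsilon$-levels $\kappa_1,\dots,\kappa_K$.
\State For $j=1,\dots,K$, query bit $j$ until $s_j=\kappa_j$. If at any moment, including the start, $\sum_is_i=-A$ or some $s_i=-M$, stop and return $1$.
\State Return $0$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:or}]
\emph{Lower bound.} Let $\PP_0$ be the law under the all-zero input. Let $\cE$ be the event that the output is $0$, and put $\alpha=\PP_0(\cE^c)\le\delta$. Wald's identity gives $\mu\E_0[T]=\E_0[S]$ for $S=\sum_js_j$.

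The quantity $\E_0[r^{s_j};\cE]$ is the error probability on the input whose only $1$ is bit $j$, so it is at most $\delta$. Likewise $\E_0[r^S;\cE^c]$ is a probability under the all-one input, so it is at most $1$. Choose integers $i\ge0>i'$ with $\ell_i(\epsilon^*)=\phi(\epsilon^*)$ and $\ell_{i'}(1/\delta)=\phi(1/\delta)$. Since $s_j\ge\ell_i(r^{s_j})$ and $S\ge\ell_{i'}(r^S)$,
\begin{equation}\label{eq:orlow}
\E_0[S;\cE]\ge K\big((1-\alpha)c_i-\lambda_i\delta\big),\qquad\E_0[S;\cE^c]\ge\alpha c_{i'}-\lambda_{i'}.
\end{equation}
The sum of the two bounds decreases in $\alpha$, because $Kc_i>c_{i'}$. At $\alpha=\delta$ it equals $\Phi$.

\emph{Upper bound.} Let $\xi=e^{-\beta K}/2$, where the constant $\beta\in(0,0.01]$ is chosen below. Run Algorithm~\ref{alg:or} with
\[
\alpha=\delta(1-\xi),\qquad\epsilon=\frac{\epsilon^*}{1+3\xi},\qquad M=\Big\lceil\frac{\log(K/(\delta\xi))}{\Lambda}\Big\rceil.
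\]
Note that $0.97^{K/2}\le2\xi$. Put $B_j=\kappa_1+\dots+\kappa_j$, and let $\cR_j$ be the event that the first $j-1$ bits are completed without returning $1$.

Under $\PP_0$, the sum $\sum_is_i$ is a random walk with drift $\mu$, and bit $j$ is completed when the walk first hits $B_j$. Given the levels, the walk hits $-A$ no later than $B_j$ with probability at least $r^A-r^{A+B_j}$. On any other input, the likelihood ratio on $\cR_j$ is the product of $r^{\kappa_i}$ over the ones in positions $i<j$. If there are $n_j$ such ones, averaging over the levels gives
\begin{equation}\label{eq:reach}
\PP(\cR_j\mid\text{order})\le(1-\alpha)\epsilon^{n_j}+\alpha\epsilon^{j-1}\le\epsilon^{n_j},\qquad1\le j\le K+1.
\end{equation}
The error probability on a nonzero input is therefore at most
\[
(1-\alpha)\epsilon+\alpha\epsilon^K\le\epsilon(1-\delta)(1+\xi+0.97^K)\le\delta .
\]
On the zero input it is at most $\E[r^A]+Kr^M\le\delta$.

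For the cost, put $\Psi=K(1-\alpha)\phi(\epsilon)+\alpha\phi(1/\alpha)$. By Lemma~\ref{lem:phi}(c), $\phi(\epsilon)\le\phi(\epsilon^*)+3\xi/\mu$, and both $\delta\phi(\epsilon^*)$ and $\delta|\phi(1/\delta)|$ are at most $1/\mu$. Also $\phi(1/\alpha)\le\phi(1/\delta)$. Hence $\Psi\le\Phi+\cO(K\xi/\mu)$.

On the zero input, ignoring the threshold $-M$ can only lengthen the run. With $B=B_K$, Wald's identity and Lemma~\ref{lem:phi}(d) give
\[
\mu\E_0[T]\le\E\big[B-(A+B)(r^A-r^{A+B})\big]=\Psi+\E\big[(A+B)r^{A+B}\big]\le\Psi+\xi/\mu .
\]
The last step uses $nr^n\le r^{n/2}/\Lambda$ and $\E[r^{B/2}]\le\epsilon^{K/2}\le2\xi$.

Now take a nonzero input. Once reached, a zero costs at most $\phi(\epsilon)/\mu$ queries in expectation, and a one costs at most $M/\mu$. By \eqref{eq:reach}, the expected number of ones reached is at most $1/(1-\epsilon)$. On average, at least $(K-1)/2$ positions $j\le K$ have $n_j\ge1$. Therefore
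\[
\mu\E[T]\le\phi(\epsilon)\Big[(1-\alpha)\Big(K-(1-\epsilon)\frac{K-1}{2}\Big)+\frac{\alpha}{1-\epsilon}\Big]+\frac{(M-\phi(\epsilon))_+}{1-\epsilon}.
\]
Lemma~\ref{lem:phi} gives $\phi(\epsilon)\ge0.015/\mu$ and $M-\phi(\epsilon)\le1+(\beta K+\log(4K))/\Lambda$. It also shows that $\alpha\phi(\epsilon)$ and $\alpha|\phi(1/\alpha)|$ are $\cO(1/\mu)$. Thus
\[
\mu\E[T]\le\Psi+\big[C'(\beta K+\log K+1)-c'K\big]/\mu,
\]
where $c',C'>0$ are absolute and do not depend on $\beta$. Take $\beta=\min\{0.01,c'/(2C')\}$. The bracket is then negative for all but finitely many $K$, and the exceptions are absorbed into $C$. The theorem follows with $c=\beta/2$.
\end{proof}

\begin{remark}
For fixed $p$ and $\delta$, the earlier upper and lower bounds differ by an amount linear in $K$. Here the difference tends to zero. As $p\to0$, the value $\Phi/\mu$ tends to $(1-2\delta)K$, the expected complexity of noiseless $\orn$ with error $\delta$.
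\end{remark}

\section{Computing the $\maxn$ function}

\begin{theorem}\label{thm:max}
Let $\gamma=\min\{1,\phi(\delta)\}$. There is an absolute constant $C$ such that for all $K\ge3$,
\begin{equation}\label{eq:maxuniform}
-\frac{1+\log K}{(1-2p)^2}\le Q_{\maxn}-\frac{(K-1)\phi(\delta)}{1-2p}\le\frac{\gamma\log^2K}{2D}+\frac{C\log K\log\log K}{(1-2p)^2}.
\end{equation}
Moreover, uniformly in $\delta$,
\begin{equation}\label{eq:maxsecond}
Q_{\maxn}=\frac{(K-1)\phi(\delta)}{1-2p}+\frac{\gamma\log^2K}{2D}+\cO_p(\log K\log\log K).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:max}, and the upper bound uses Algorithm~\ref{alg:max}. A \emph{duel} is a sequence of comparisons between a champion and a challenger. Its \emph{score} is the challenger's reported wins minus reported losses. The parameters are
\[
L=3\log K,\qquad n_t=\lfloor t/L\rfloor,\qquad h_t=\Big\lceil\frac{\log(tL^2)}{\Lambda}\Big\rceil,\qquad h^*=\Big\lceil\frac{\log(K^2L^2)}{\Lambda}\Big\rceil .
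\]

\begin{algorithm}[!htbp]
\caption{Scan with confirmation for $\maxn$}\label{alg:max}
\begin{algorithmic}[1]
\State \textbf{Input}: An integer $k\ge1$.
\State \textbf{Scan}: Order the elements at random as $x_1,\dots,x_K$, and make $x_1$ the champion. For $t=2,\dots,K$, let $x_t$ duel the champion. Discard $x_t$ if the score hits $-k$, and promote $x_t$ to champion if it hits $k+h_t$.
\State \textbf{Review}: A promotion at time $t$ is \emph{confirmed} if $t+n_t\le K$ and the next $n_t$ challengers were all discarded. Resume the duel of each unconfirmed promotion until its score is $k+h^*$ or $0$. If it ends at $0$, the deposed champion becomes a \emph{finalist}.
\State \textbf{Final}: Starting from the last champion, let the finalists challenge in turn, with thresholds $\pm(k+h^*)$. Return the survivor.
\end{algorithmic}
\end{algorithm}

A promotion occurs at time $t$ with probability about $1/t$ and costs about $\log(t)/D$ extra queries. These costs sum to $\log^2(K)/(2D)$. The threshold $k+h_t$ alone is too low to protect the maximum. Confirmation supplies the missing evidence at no cost, since an element promoted by luck rarely survives long.

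The lower bound shows that all algorithms face the same sum. From the transcript we extract a set of elements, the \emph{core}, outside which the comparisons form a matching. For a nearly optimal algorithm, the core has expected size $\cO_p(\log^2K)$. Yet it contains the $m$-th largest element with probability at least about $\gamma/m$. Ruling that element out then costs about $\log(K/m)/D$ extra queries.

\begin{remark}\label{rmk:max}
Since $\phi(\delta)\ge1/(4\mu)$, the bounds \eqref{eq:maxuniform} have relative error $\cO(\log^2(K)/K)$, however $p$ and $\delta$ vary. Together with Theorem~\ref{thm:or}, this answers the question of \citet{zhu24}. Let $K\to\infty$ and $p\to0$. If $\log\delta/\log p$ tends to a noninteger $\beta>0$, then $Q_{\orn}/K$ and $Q_{\maxn}/K$ tend to $\lceil\beta\rceil$. If $\delta/p^j\to\lambda\in(0,\infty)$ for an integer $j\ge1$, both tend to $j+(1-\lambda)_+$.
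\end{remark}

\section{Matching Bounds for Fixed Length}

\begin{theorem}\label{thm:fixed}
For all $K\ge3$, with absolute implied constants,
\[
N_{\orn}=\big(1+\cO(K^{-1/3})\big)\frac{K\phi(\delta/(1-\delta))}{1-2p},\qquad
N_{\maxn}=\big(1+\cO(K^{-1/3})\big)\frac{K\phi(\delta)}{1-2p}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. We modify both scans so that the number of correct answers minus the number of wrong answers never exceeds a fixed bound. A long run is then a large deviation of the noise alone.

\begin{remark}
By Lemma~\ref{lem:phi}(b), both leading terms have the order \eqref{eq:old}. The fixed-length lower bounds of \citet{zhu23} for $\orn$ and $\maxn$ are therefore tight for all $p$ and $\delta$, which settles their open problem for these two functions. To leading order, variable length saves a factor $1-\delta$ for $\orn$ and nothing for $\maxn$.
\end{remark}

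\section{Conclusions and Future Work}

We determined the expected query complexity of noisy $\orn$ up to an exponentially small term, that of noisy $\maxn$ through its second term, and the leading terms of both under a fixed budget. The third term for $\maxn$, and the second terms under a fixed budget, are not determined here.

\begin{thebibliography}{10}
\bibitem[Assadi and Wang(2020)]{assadi20}
S.~Assadi and C.~Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In \emph{STOC}, 2020.
\bibitem[Ben-Or and Hassidim(2008)]{benor08}
M.~Ben-Or and A.~Hassidim. The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well). In \emph{FOCS}, 2008.
\bibitem[Falahatgar et~al.(2017)]{falahatgar17}
M.~Falahatgar, Y.~Hao, A.~Orlitsky, V.~Pichapati, and V.~Ravindrakumar. Maxing and ranking with few assumptions. In \emph{NeurIPS}, 2017.
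\bibitem[Feige et~al.(1994)]{feige94}
U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23(5):1001--1018, 1994.
\bibitem[Gu and Xu(2023)]{gu23}
Y.~Gu and Y.~Xu. Optimal bounds for noisy sorting. In \emph{STOC}, 2023. arXiv:2302.12440.
\bibitem[Gu et~al.(2025)]{gu25}
Y.~Gu, X.~Li, and Y.~Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. In \emph{COLT}, 2025. arXiv:2502.04632.
\bibitem[Wald(1947)]{wald47}
A.~Wald. \emph{Sequential Analysis}. Wiley, 1947.
\bibitem[Wang et~al.(2025)]{wang25}
Z.~Wang, N.~Ghaddar, B.~Zhu, and L.~Wang. Noisy computing of the threshold function. In \emph{ALT}, 2025. arXiv:2403.07227.
\bibitem[Zhu et~al.(2023)]{zhu23}
B.~Zhu, Z.~Wang, N.~Ghaddar, J.~Jiao, and L.~Wang. On the optimal bounds for noisy computing. arXiv:2306.11951, 2023.
\bibitem[Zhu et~al.(2024)]{zhu24}
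B.~Zhu, Z.~Wang, N.~Ghaddar, J.~Jiao, and L.~Wang. Noisy computing of the OR and MAX functions. \emph{IEEE J. Sel. Areas Inf. Theory}, 2024. arXiv:2309.03986.
\end{thebibliography}

\appendices

\section{Useful Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:phi}
The function $\phi$ is decreasing and has the following properties.
\begin{enumerate}
\item[(a)] $\phi=\max_j\ell_j$. In particular, $s\ge\ell_j(r^s)$ for all integers $s,j$.
\item[(b)] $\log(1/z)/\Lambda\le\phi(z)\le1+\log(1/z)/\Lambda$. For $z\le1$, also $\phi(z)\ge(1-z)/(2\mu)$.
\item[(c)] $|\phi(z)-\phi(z')|\le|\log(z/z')|/\mu$.
\item[(d)] A $z$-level $\kappa$ satisfies $\E[\kappa]=\phi(z)$ and $\E[\kappa r^\kappa]=-z\phi(1/z)$. Whenever $\kappa\ge1$, we have $r^\kappa\le\sqrt z$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\phi$ interpolates the convex decreasing function $\log(1/z)/\Lambda$ at the points where the latter is an integer. This gives (a) and the first part of (b). The second part follows from $\phi\ge\ell_0$. On $(r^{j+1},r^j)$ we have $|\phi'(z)|=\lambda_j\le1/(\mu z)$, which gives (c).

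For (d), note that $\phi$ is affine between the two values of $r^\kappa$, and also between the two values of $r^{-\kappa}$. Average the identity $\phi(r^\kappa)=\kappa$ under the law of $\kappa$. Then average $\phi(r^{-\kappa})=-\kappa$ under that law weighted by $r^\kappa/z$. Finally, $r^{2\kappa}\le r^{\kappa+1}<z$ if $\kappa\ge1$.
\end{proof}

\begin{lemma}[Gambler's ruin and Wald's identity, see e.g.~\citealp{wald47}]\label{lem:walk}
Let $Z_t$ start at $0$ and take independent steps, equal to $+1$ with probability $1-p$ and to $-1$ otherwise. Let $a,b$ be positive integers. The walk ever hits $-a$ with probability $r^a$. It hits $b$ in expected time $b/\mu$, and does so before hitting $-a$ with probability $(1-r^a)/(1-r^{a+b})$. It is positive at all times $t\ge1$ with probability $\mu$. Every integrable stopping time $T$ satisfies $\E[Z_T]=\mu\E[T]$.
\end{lemma}

For any algorithm and input, the number of correct answers minus the number of wrong answers after $t$ queries is such a walk. We denote it by $Z_t$.

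\begin{lemma}[Likelihood ratio]\label{lem:lr}
Fix two inputs $\theta,\theta'$ and a finite transcript. Among the queries whose true answers differ under $\theta$ and $\theta'$, let $s$ be the number answered correctly for $\theta$ minus the number answered wrongly. Then the likelihood ratio of $\theta'$ to $\theta$ is $r^s$.
\end{lemma}
\begin{proof}
These answers contribute factors $r$ and $1/r$ respectively, and all other factors cancel.
\end{proof}

\begin{lemma}\label{lem:tail}
For $0<\tau<1/2$, we have $\PP(Z_N\le B)\le r^{\tau((1-2\tau)\mu N-B)}$.
\end{lemma}
\begin{proof}
We have $\E[r^{\tau Z_1}]=\cosh((1-2\tau)\Lambda/2)/\cosh(\Lambda/2)$ and $\tanh(\Lambda/2)=\mu$. Since $\tanh$ is increasing and concave on $[0,\infty)$,
\[
-\log\E[r^{\tau Z_1}]\ge\tau\Lambda\tanh\big((1-2\tau)\Lambda/2\big)\ge\tau\Lambda(1-2\tau)\mu .
\]
Apply Markov's inequality to $r^{\tau Z_N}$.
\end{proof}

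The last lemma concerns a champion scan of at most $K$ elements in random order. Only relative order matters, so we may give the elements independent uniform labels $U_t\in[0,1]$, where a smaller label means a larger element. Let $V_t$ be the label of the champion after time $t$. Call a promotion \emph{false} if the challenger is the smaller element, and \emph{true} otherwise. Let $\cF_t$ be the event that a false promotion has occurred by time $t$.

\begin{lemma}\label{lem:champion}
Suppose that, given the labels and the past, the duel at time $t$ promotes a larger challenger with probability at least $a$ and a smaller one with probability at most $b_t$. With $b=\sum_{t\ge2}b_t$,
\[
\E[V_t;\cF_t^c]\le\frac1{a(t+1)},\qquad\E[V_t^2;\cF_t^c]\le\frac2{a^2(t+1)^2},\qquad\sum_t\E[V_t;\cF_t]\le\frac{b(1+\log K)}a .
\]
\end{lemma}
\begin{proof}
The label of the champion increases only at a false promotion. If $V_{t-1}>v$, then $V_t\le v$ with conditional probability at least $av$. Induction gives
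\[
\PP(V_t>v,\cF_t^c)\le(1-av)^t,\qquad\PP(V_t>v,\cF_t)\le\sum_{s=2}^tb_s(1-av)^{t-s}.
\]
Integrate over $v\in[0,1]$, with weight $2v$ for the second moment.
\end{proof}

\section{Proof for Theorem~\ref{thm:max}}\label{app:max}

\subsection{Lower Bounds}

Fix an algorithm with finite expected cost, and let the input order be uniformly random. Let $z_m$ be the element of rank $m$, where rank $1$ is the largest, and let $o$ be the output. Write $\PP_{x,u}$ for the law conditioned on element $x$ having rank $u$.

For $u\in[K]$, let $s_x(u)$ be the reported losses minus reported wins of $x$ against the $u-1$ largest elements other than $x$. Let $s_x$ be this quantity at the true rank of $x$. Each comparison is counted at its smaller element, so $Z_T=\sum_xs_x$.

Call a random variable \emph{$x$-free} if it depends only on the transcript and the relative order of the elements other than $x$. Each $s_x(u)$ is $x$-free. For $x$-free $g\ge0$, Lemma~\ref{lem:lr} and averaging over $u$ give
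\begin{equation}\label{eq:cm}
\E_{x,u}[g\,r^{s_x}]=\E_{x,1}[g]=\E[g\,r^{s_x}].
\end{equation}

Let $k\ge0$ satisfy $r^{k+1}<\delta\le r^k$. Put $\rho_x=r^{s_x-k}$, and define the \emph{waste} of $x\ne o$ by
\[
W_x=s_x-\ell_k(r^{s_x})=s_x-k-\frac{1-\rho_x}{1-r}\ \ge0 .
\]
Set $W_o=0$ and $W=\E\sum_xW_x$. By \eqref{eq:cm}, $\E\sum_{x\ne o}r^{s_x}\le K\delta$ and $\E[r^{s_o}]\le K$. The latter and Jensen's inequality give $\E[s_o]\ge-\log(K)/\Lambda$. Since $\lambda_k\delta\le1/\mu$, Wald's identity yields
\begin{equation}\label{eq:waste}
\mu\E[T]\ge W+(K-1)c_k-\lambda_kK\delta-\frac{\log K}{\Lambda}\ge(K-1)\phi(\delta)+W-\frac{1+\log K}{\mu}.
\end{equation}
This proves the lower bound in \eqref{eq:maxuniform}. For \eqref{eq:maxsecond}, it remains to show that
\begin{equation}\label{eq:goal}
\Lambda W\ge\frac\gamma2\log^2K-\cO_p(\log K\log\log K).
\end{equation}

In the rest of this subsection, $C$ denotes constants that depend only on $p$. We may assume that $K$ is large in terms of $p$. We may also assume $\bar W:=1+W\le C\log^2K$, since otherwise \eqref{eq:goal} holds.

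Call $x$ \emph{regular} if $x\ne o$ and $s_x\in\{k,k+1\}$, in which case $\rho_x\in\{1,r\}$. The function $j-(1-r^j)/(1-r)$ is positive at all integers $j\notin\{0,1\}$. It tends to infinity as $j\to\infty$, and is asymptotic to $r^j/(1-r)$ as $j\to-\infty$. Hence
\begin{equation}\label{eq:irr}
1+\rho_x\le CW_x\qquad\text{for every irregular }x\ne o .
\end{equation}
In particular, the expected number of irregular elements is at most $C\bar W$.

\medskip\noindent\emph{The core.}
As the algorithm runs, we maintain a set $\cB$ and a partition of the other elements into \emph{cells} of size one or two. Initially $\cB$ is empty and all cells are singletons. When a query $\{x,y\}$ is issued:
\begin{itemize}
\item If $x$ or $y$ is in $\cB$, nothing changes.
\item If $\{x\}$ and $\{y\}$ are both cells, they merge.
\item Otherwise, the union of the cells containing $x$ and $y$ moves into $\cB$. We call this union a \emph{batch}.
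\end{itemize}
Elements in different current cells have never been compared. Batches are disjoint and have at most four elements. Each batch contains an element that takes part in two comparisons within the batch, counting repetitions. From now on $\cB$ denotes the final set, which is a function of the transcript.

\medskip\noindent\emph{Step 1: The core is small.}
Put $\Pi=\E\sum_{x\in\cB\setminus\{o\}}\rho_x$. By \eqref{eq:irr}, $\Pi\le\E|\cB|+CW$. Applying \eqref{eq:cm} to the indicator of $x\in\cB\setminus\{o\}$ gives
\begin{equation}\label{eq:flat}
\E\big[\rho_{z_m};z_m\in\cB\setminus\{o\}\big]=\Pi/K\qquad\text{for every }m .
\end{equation}
We claim that
\begin{equation}\label{eq:small}
\E|\cB|\le C\bar W,\qquad\text{and hence}\qquad\Pi\le C\log^2K .
\end{equation}

Let $\omega(u)=\sum_x\E_{x,u}[W_x+\mathbf 1\{x=o\}]$. Its average over $u\in[K]$ is $\bar W$. Put $\eta=r/16$. Choose $u$ among the first $\lfloor\eta K\rfloor$ ranks and $v$ among the last $\lfloor\eta K\rfloor$ ranks so that $\omega(u)+\omega(v)\le C\bar W$. By \eqref{eq:flat}, each $z_m$ is a regular member of $\cB$ with probability at most $\Pi/(rK)$. Therefore
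\begin{equation}\label{eq:outer}
\E\#\{x\in\cB:\operatorname{rank}(x)\notin[u,v]\}\le C\bar W+2\eta\Pi/r\le C\bar W+\tfrac18\E|\cB| .
\end{equation}

To handle the ranks in $[u,v]$, put $d_x=s_x(v)-s_x(u)$. Suppose that $x$ has rank $u$ and $|d_x|\ge2$. Then either $x$ is irregular, or the $x$-free event
\[
\cH=\big\{x\ne o,\ s_x(u)\in\{k,k+1\},\ s_x(v)\notin\{k,k+1\}\big\}
\]
occurs. By \eqref{eq:cm} and \eqref{eq:irr},
\[
r\,\PP_{x,u}(\cH)\le\E_{x,u}[\rho_x;\cH]=\E_{x,v}[\rho_x;\cH]\le C\,\E_{x,v}[W_x].
\]
The same argument applies with $u$ and $v$ exchanged. Thus
\begin{equation}\label{eq:d}
\sum_x\big(\PP_{x,u}(|d_x|\ge2)+\PP_{x,v}(|d_x|\ge2)\big)\le C\bar W .
\end{equation}

Call a comparison of $x$ \emph{central} if its opponent has rank in $[u,v-1]$ among the elements other than $x$. Then $d_x$ counts losses minus wins of $x$ in central comparisons. Let $\cE_x^+$ be the event that the first central comparison is a reported loss for $x$ and a second one is issued. Define $\cE_x^-$ in the same way with a reported win.

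Under $\PP_{x,v}$, the central answers can be drawn in advance as independent steps, equal to $+1$ (a loss) with probability $1-p$. The event $\cE_x^+$ is independent of the steps from the second onward. With probability $\mu$, all partial sums of those later steps are positive, and on $\cE_x^+$ this forces $d_x\ge2$. The situation under $\PP_{x,u}$ is symmetric, so
\[
\mu\,\PP_{x,v}(\cE_x^+)\le\PP_{x,v}(d_x\ge2),\qquad\mu\,\PP_{x,u}(\cE_x^-)\le\PP_{x,u}(d_x\le-2).
\]
Moving $x$ within $[u,v]$ affects only central comparisons. When the second one is issued, exactly one has been answered. A loss there is most likely at rank $v$, and a win at rank $u$. Hence for all $m\in[u,v]$,
\[
\PP_{x,m}(\cE_x^+\cup\cE_x^-)\le\PP_{x,v}(\cE_x^+)+\PP_{x,u}(\cE_x^-).
\]
By \eqref{eq:d}, the expected number of elements with rank in $[u,v]$ and at least two central comparisons is at most $C\bar W$. Every batch contains such an element or an element counted in \eqref{eq:outer}. So $\E|\cB|\le4(C\bar W+\E|\cB|/8)$, which proves \eqref{eq:small}.

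\medskip\noindent\emph{Step 2: The core cannot skip ranks.}
Let $\cA_m=\{z_1,\dots,z_m\}$. Let $\cN_m$ be the event $\cB\cap\cA_m=\emptyset$, and put $f(m)=1-\PP(\cN_m)$. We claim that for $m\ge1$,
\begin{equation}\label{eq:sym}
\PP(z_m\in\cB)\ge\frac{f(m)}m,\qquad\PP(o=z_1,\cN_m)\le\frac2m .
\end{equation}

Condition on the set $\cA_m$ and on the order of the remaining elements. Stop the transcript when a query is issued that creates the first batch meeting $\cA_m$, and let $J$ be the intersection of this batch with $\cA_m$. Under our conditioning, the stopping time and $J$ are functions of the transcript. No element of $J$ has been compared with an element of $\cA_m\setminus J$. The likelihood of the stopped transcript therefore depends on the order of $\cA_m$ only through the orders induced on $J$ and on $\cA_m\setminus J$. So, given this transcript, the ranks of $J$ form a uniformly random subset of $[m]$ of size $|J|$. This subset contains $m$ with probability $|J|/m\ge1/m$, which gives the first claim.

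For the second claim, apply the same argument to a complete transcript in $\cN_m$. Take $J$ to be the intersection of $\cA_m$ with the cell of $o$, or the empty set if $o\in\cB$. Then $|J|\le2$, and $o=z_1$ requires $z_1\in J$.

\medskip\noindent\emph{Step 3: The core reaches the top ranks.}
Fix $0\le m<K$. Let $\cH_x$ be the $x$-free event that $\cB$ contains neither $x$ nor any of the $m$ largest other elements. We always have $\cH_x\subseteq\cN_m$, and $\cH_x$ coincides with $\cN_{m+1}$ when $x$ has rank $1$. By \eqref{eq:cm} and \eqref{eq:irr},
\begin{align}
\PP(o\ne z_1,\cN_{m+1})&=\frac{r^k}K\sum_x\E[\rho_x;x\ne o,\cH_x]\le r^k(1-f(m))+\frac{C\bar W}K,\label{eq:miss}\\
\PP(o\ne z_1,\cN_{m+1}^c)&=\frac{r^k}K\sum_x\E[\rho_x;x\ne o,\cH_x^c]\ge r^{k+1}f(m)-\frac{C\bar W}K.\label{eq:hit}
\end{align}
By \eqref{eq:sym}, we also have
\begin{equation}\label{eq:missbad}
\PP(o\ne z_1,\cN_{m+1})\ge1-f(m+1)-\frac2{m+1}.
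\end{equation}
If $k\ge1$, then $\gamma=1$, and we combine \eqref{eq:miss} with \eqref{eq:missbad}. If $k=0$, then $(1-r)\gamma=1-\delta$, and we use that the left sides of \eqref{eq:hit} and \eqref{eq:missbad} sum to at most $\delta$. In both cases,
\[
\gamma-f(m+1)\le r\big(\gamma-f(m)\big)+\frac2{m+1}+\frac{C\bar W}K .
\]
Iterating from $f(0)=0$ gives
\begin{equation}\label{eq:f}
f(m)\ge\gamma-C\Big(\frac1m+\frac{\log^2K}K\Big),\qquad1\le m\le K .
\end{equation}

\medskip\noindent\emph{Step 4: Summing the waste.}
Put $m_0=\lfloor K/\log^2K\rfloor$ and $y_m=e^{\Lambda/(1-r)}m_0/m$. For $x\ne o$, the inequality $\log(y_m\rho_x)\le y_m\rho_x$ gives
\[
\Lambda W_x\ge-\log\rho_x-\frac\Lambda{1-r}\ge\log\frac{m_0}m-y_m\rho_x .
\]
Apply this to $x=z_m$ on the event $z_m\in\cB\setminus\{o\}$, for each $m\le m_0$, and drop all other waste. By \eqref{eq:flat} and \eqref{eq:sym},
\[
\Lambda W\ge\sum_{m\le m_0}\Big(\frac{f(m)}m-\PP(o=z_m)\Big)\log\frac{m_0}m-\frac\Pi K\sum_{m\le m_0}y_m .
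\]
The terms containing $\PP(o=z_m)$ total at most $\log K$. The last term is $\cO_p(\log K)$ by \eqref{eq:small}. By \eqref{eq:f}, replacing $f(m)$ with $\gamma$ costs $\cO_p(\log K)$. Finally,
\[
\sum_{m\le m_0}\frac{\log(m_0/m)}m\ge\frac12\log^2m_0=\frac12\log^2K-\cO(\log K\log\log K).
\]
This proves \eqref{eq:goal}. No constant depended on $k$, so the bound is uniform in $\delta$.\hfill$\square$

\subsection{Upper Bounds}

We first analyze Algorithm~\ref{alg:max} for a fixed $k\ge1$ with $a:=1-r^k\ge1/4$. Lemma~\ref{lem:champion} applies with $b_t=r^{k+h_t}$, and
\[
b\le\frac{r^k\log K}{L^2}=\frac{r^k}{3L}.
\]
In particular, $\sum_t\E[V_t;\cF_t]=\cO(1)$.

\emph{Error probability.} The maximum can be lost in three ways. It can be discarded as a challenger in the scan, which has probability at most $r^k$. An opponent can lead it by $k+h^*$ in some duel, resumed or final, which has probability at most $2Kr^{k+h^*}\le r^k/K$. Or it can be deposed by a confirmed promotion.

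Consider the third event at a time $t$ with $t+n_t\le K$. The maximum must be among $x_1,\dots,x_{t-1}$, which has probability $(t-1)/K$. Independently of this, the number $G$ of elements among $x_{t+1},\dots,x_{t+n_t}$ that exceed $x_t$ is uniform on $\{0,\dots,n_t\}$. Given the order, $x_t$ deposes the maximum and then defeats these $G$ elements with probability at most $b_tr^{kG}$. Since $\E[r^{kG}]\le1/(a(n_t+1))\le4L/t$, the sum over $t$ is at most $4Lb/K\le2r^k/K$. The total error probability is thus at most $r^k(1+3/K)$.

\emph{Cost of the scan.} A duel with a smaller challenger costs at most $k/\mu$ in expectation. A larger challenger is promoted with probability $a_t=a/(1-r^{2k+h_t})\le a(1+1/t)$. By Wald's identity, its duel costs at most $(k+a_th_t)/\mu$ in expectation. The challenger at time $t$ is larger with probability $\E[V_{t-1}]$. By Lemma~\ref{lem:champion}, the expected cost of the scan is at most
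\begin{equation}\label{eq:scan}
\frac1\mu\Big[(K-1)k+\sum_{t=2}^K\Big(1+\frac1t\Big)\frac{h_t}t+\cO(h^*)\Big]
\le\frac{(K-1)k}\mu+\frac{\log^2K}{2D}+\cO\Big(\frac{\log K\log\log K}{\mu^2}\Big).
\end{equation}

\emph{Cost of the review and the final.} We show that the expected number of unconfirmed promotions is $\cO(1)$. Promotions at times $t$ where $\cF_t$ holds number at most $b+\sum_t\E[V_t;\cF_t]=\cO(1)$ in expectation. Every other unconfirmed promotion is true, occurs on $\cF_{t-1}^c$, and is of one of three kinds.
\begin{itemize}
\item It has $t+n_t>K$. There are at most $K/L$ such times, all above $K/2$. Each has probability at most $4/t$, for a total of at most $8/L$.
\item The next promotion is false. These number at most $b$ in expectation.
\item The next promotion is true and comes within $n_t$ steps. Then $U_s<U_t<V_{t-1}$ for some $s\in(t,t+n_t]$. This has probability at most $n_t\E[V_{t-1}^2;\cF_{t-1}^c]\le32/(tL)$, and the sum over $t$ is $\cO(1)$.
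\end{itemize}
Resuming a true promotion costs at most $h^*/\mu$ in expectation, and creates a finalist with probability at most $b_t$. So the expected number of finalists is at most $2b$. Resuming a false promotion, or running one duel of the final, costs at most $(k+h^*)/\mu$ in expectation. Since $bk\le kr^k\le1/\Lambda$, the two stages cost
\[
\cO(h^*/\mu)+3b(k+h^*)/\mu=\cO(\log(K)/\mu^2).
\]
Hence the right side of \eqref{eq:scan} bounds the total expected cost.

\emph{Choice of $k$.} Put $\delta'=\delta/(1+3/K)$, and draw $k$ as a $\delta'$-level. If $k=0$, return an arbitrary element. Otherwise run Algorithm~\ref{alg:max}; Lemma~\ref{lem:phi}(d) ensures $a\ge1/4$. The error probability is at most $(1+3/K)\E[r^k]=\delta$.

We have $\E[k]=\phi(\delta')\le\phi(\delta)+3/(K\mu)$. Also $\PP(k\ge1)=\min\{1,\phi(\delta')\}\le\gamma+12/K$, because $\gamma<1$ implies $r<\delta$ and hence $\mu>1/4$. Averaging \eqref{eq:scan} over $k$ proves the upper bounds in \eqref{eq:maxuniform} and \eqref{eq:maxsecond}.\hfill$\square$

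\section{Proof for Theorem~\ref{thm:fixed}}\label{app:fixed}

Let $\epsilon^*=\delta/(1-\delta)$ for $\orn$ and $\epsilon^*=\delta$ for $\maxn$. Put $\varphi=\phi(\epsilon^*)$. Lemma~\ref{lem:phi} shows that $1/\mu$ and $\log(1/\delta)/\Lambda$ are both $\cO(\varphi)$.

\subsection{Lower Bounds}

For $\maxn$, use $N_{\maxn}\ge Q_{\maxn}$ and \eqref{eq:maxuniform}. For $\orn$, pad the algorithm so that it makes exactly $N$ queries. In \eqref{eq:orlow}, the sum $S=Z_N$ then has mean $\mu N$ and variance at most $N$. Since $\alpha\le\delta$,
\[
K(1-\alpha)\varphi\le\E_0[S;\cE]\le(1-\alpha)\mu N+\sqrt N .
\]
Thus $\mu N\ge K\varphi-2\sqrt N$. We may assume $N\le K\varphi/\mu$, and then $\sqrt N=\cO(\sqrt K\varphi)$. This proves the bound.

\subsection{Upper Bounds}

If $K$ is below an absolute constant, run the noiseless algorithm and replace each query by the majority of $\lceil8\log(K/\delta)/D\rceil=\cO(\varphi/\mu)$ repetitions. By Lemma~\ref{lem:tail} with $\tau=1/4$, each majority errs with probability at most $\delta/K$. We may therefore assume that $K$ is large. Put
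\[
\tau=K^{-1/3},\qquad\epsilon=\frac{\epsilon^*}{1+\tau},\qquad M=\Big\lceil\frac{\log(K^2/\delta)}\Lambda\Big\rceil,\qquad J=\lceil\sqrt K\rceil,\qquad B=K\phi(\epsilon)+2+JM .
\]
Since $M=\cO(\varphi\log K)$, we have $B=(1+\cO(\tau))K\varphi$.

Both algorithms below satisfy $Z_t\le B$ throughout every run. We truncate them after $N=\lceil(1+\tau)B/((1-2\tau)\mu)\rceil$ queries, which is within the claimed budget. By Lemma~\ref{lem:tail}, truncation occurs with probability at most
\[
r^{\tau^2B}\le\epsilon^{K^{1/3}}\le2\delta\cdot0.97^{K^{1/3}-1}\le\delta/K .
\]
We use \emph{balanced levels} $\kappa_i=\lfloor U+i\phi(\epsilon)\rfloor-\lfloor U+(i-1)\phi(\epsilon)\rfloor$, where $U$ is uniform on $[0,1)$. Each $\kappa_i$ is an $\epsilon$-level, and the sum of the first $n$ is within $1$ of $n\phi(\epsilon)$.

\emph{The $\orn$ function.} Return $1$ immediately with probability $\alpha=\delta(1-2/K)$. Otherwise run Algorithm~\ref{alg:or} with balanced levels and without the threshold $-A$. A zero bit $i$ contributes at most $\kappa_i$ to $Z_t$. A one contributes at most $0$ once completed, and at most $M$ while being read. Hence $Z_t\le B$. On truncation, return $1$. The error probability is at most $\alpha+Kr^M+\delta/K\le\delta$ on the zero input, and at most $(1-\alpha)\epsilon\le\delta$ on any other input.

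\emph{The $\maxn$ function.} Order the elements at random, give them balanced levels, and delete those of level $0$. Some remain, because $K\phi(\epsilon)>1$. Run a champion scan on the rest, with thresholds $-\kappa_t$ and $M$ for the challenger $x_t$. If a $J$-th promotion occurs, end the scan there. In that case, finish with a knockout bracket of depth at most $\lceil\log_2K\rceil$ on the champion and the unscanned elements. Give its matches fresh balanced levels $\kappa_i'$ and thresholds $\pm\kappa_i'$, choosing either winner if $\kappa_i'=0$.

A duel of the scan contributes at most $\kappa_t$ to the walk $Z$, unless its challenger is larger and is promoted or still playing. There are at most $J$ such duels, and each contributes at most $M$. A match of the bracket contributes at most $\kappa_i'$. If the scan ends at position $t$, there are at most $K-t$ matches. Hence the walk never exceeds $B$.

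The maximum is deleted or discarded with probability at most $\epsilon$. It is deposed in the scan with probability at most $Kr^M\le\delta/K$. Given the levels, Lemma~\ref{lem:champion} applies with $a=1/4$ and $b\le1$, so a full scan makes $\cO(\log K)$ promotions in expectation. By Markov's inequality, the bracket is used with probability $\cO(\log(K)/\sqrt K)$. Given its entrants and their positions, it eliminates the maximum with probability at most $\epsilon\lceil\log_2K\rceil$. Including truncation, the error probability is at most
\[
\epsilon\big(1+\cO(\log^2(K)/\sqrt K)\big)+2\delta/K\le\delta
\]
once $K$ exceeds an absolute constant.\hfill$\square$

\end{document}
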